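# Budgeted Estimation and Predictive Control: Semiglobal Robust Stability for Analytic Plants with Drifting Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving horizon estimation (MHE) and model predictive control (MPC) can be merged into one optimization over parameters and controls, as proposed with Parameterized Differential Dynamic Programming (PDDP). This paper shows that the resulting loop can diverge however long its horizons are, and repairs it with exponential weights and a scalar budget test. The analysis covers real-analytic discrete-time plants with output measurements and a compact parameter set. The true plant must satisfy stabilizability and detectability bounds of the kind used in nominal MPC. Given sufficiently long finite horizons, a sufficiently strong residual penalty, and minimization to within a constant factor, the loop is semiglobally exponentially input-to-state stable under small disturbances, noise, and parameter drift. No excitation, probing input, identifiability, or observability is required. For globally Lipschitz, linearly parameterized plants with measured state and a quadratically bounded optimal cost, the result is global and admits disturbances of any size. In general, neither analyticity nor the smallness of the disturbances can be dropped, for any controller. The tuning thresholds are proved to exist but are not computed.

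## I. Introduction

A robot or aircraft is often controlled with a model whose parameters are far from their true values. Oshin et al. [1] address this with PDDP, which minimizes the sum of an MHE cost and an MPC cost over the parameters and the controls together. Their simulations recover from very poor initial models without any added excitation. Their theory, however, concerns the iterations of a single optimization. It does not say whether the closed loop is stable.

Existing closed-loop guarantees rely on additional structure. Köhler [2] treats linearly parameterized plants with noisy state measurements, allowing large uncertainty for open-loop stable plants and small uncertainty otherwise. Li [3] allows nonlinear parameterizations and proves stability in time average, assuming invertibility, minimum phase, and linear growth. Ho et al. [4] allow large uncertainty, given the state and a robust controller for every model. Earlier simultaneous schemes [5], [6] rest on observability or incremental detectability. Once parameters are appended to the state, these become identifiability conditions.

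For analytic systems, Sontag [7] characterized when some abstract controller achieves convergence from exact measurements. Stability by output feedback has been obtained by applying or shaping inputs that make the plant observable [8], [9], and for particular classes of plants that are unobservable at the target [10]. Exponential bounds that tolerate noise and drift without excitation are known for linear plants [11].

This work proves such bounds for analytic plants, using a finite-memory version of the simultaneous scheme. The controller records the cost that its plan promised, and may raise this promise only when a measurement violates it or the plan runs out. Favoring models of low cost goes back to Kumar and Becker [12], and switching when a decay test fails goes back to Fu and Barmish [13]. The main step here is to show that an analytic plant cannot violate such promises indefinitely, in a form that survives noise and holds at every scale.

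Four results are established.

1. Budgeted Estimation and Control (BEC), suitably tuned and solved to within a constant factor, is semiglobally exponentially input-to-state stable under small disturbances and drift. This holds for every analytic plant satisfying Assumptions 1 and 2 below (Theorem 1).
2. The bound is global for globally Lipschitz, linearly parameterized plants with measured state and a quadratically bounded optimal cost (Theorem 2).
3. The unmodified simultaneous scheme can diverge, even with exact minimization (Proposition 2).
4. No controller extends Theorem 1 to all $C^\infty$ plants or to large disturbances (Proposition 3).

Section II develops the algorithm and its analysis. Section III gives applications, Section IV gives the counterexamples, and Section V concludes. Longer proofs appear in the Appendix.

## II. Budgeted Estimation and Control

### A. Problem Formulation

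Consider the plant

$$
x_{t+1}=F(x_t,u_t;\theta_t)+w_t,\qquad y_t=h(x_t;\theta_t)+v_t,\qquad t\ge0. \tag{1}
$$

The input lies in a nonempty closed set $U\subset\mathbb R^{n_u}$, and $x_0$ lies in a known compact set $X_0\subset\mathbb R^{n_x}$. The controller searches over a compact set $\Theta$. The true parameters stay in a compact subset $\Theta_0\subset\Theta$, which affects only the tuning. The maps $F$ and $h$ are real analytic for all $x$ and $u$ and for $\theta$ in an open neighborhood of $\Theta$.

Three nonnegative functions $\sigma(x)$, $q(y)$, and $r(u)$ measure the state, output, and input. The functions $\sigma$ and $q$ are locally Lipschitz, and $r$ is continuous on $U$. Both $\sigma$ and $r$ have compact sublevel sets. The target is the set $\{\sigma=0\}$. The running cost $\mathcal L$ is continuous, with $\mathcal L(x,u;\theta)\ge q(h(x;\theta))+r(u)$.

A trajectory is *nominal* if $w=0$, $v=0$, and the parameter is constant. For a fixed $\mu>1$, define

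$$
V(x;\theta)=\inf\sum_{t\ge0}\mu^t\mathcal L(x_t,u_t;\theta),
$$

where the infimum is over nominal trajectories starting at $x$.

**Assumption 1 (stabilizability).** For each bounded set $B$ there is $c_B$ such that $V(x;\theta)\le c_B\,\sigma(x)$ for all $x\in B$ and $\theta\in\Theta_0$.

**Assumption 2 (detectability).** There are $c,\epsilon_0>0$ and $\beta\in(0,1)$ such that every nominal trajectory with $\theta\in\Theta_0$ has the following properties, where $\ell_i=q(y_i)+r(u_i)$.

(a) If $\ell_i\to0$, then $\sigma(x_i)\to0$.

(b) If $k\ge1$ and $\sigma(x_i)+r(u_i)\le\epsilon_0$ for all $i<k$, then

$$
\sigma(x_k)\le c\beta^k\sigma(x_0)+c\sum_{i<k}\beta^{k-i}\ell_i. \tag{2}
$$

Conditions of this type are used for MPC with a known model and a measured state [14]. They never compare two trajectories or two parameters, and they do not restrict the models in $\Theta\setminus\Theta_0$. Assumption 1 does require that every state can be steered to the target with inputs in $U$.

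The *quadratic case* is the one in which $\sigma$, $q$, and $r$ are squared Euclidean norms, and $F(0,0;\theta)=0$ and $h(0;\theta)=0$ for all $\theta\in\Theta$.

### B. Algorithm Derivation

At time $t$ the controller has the data $(u_s,y_s)$ for $t_0\le s<t$, where $t_0=\max(0,t-T_{\rm est})$. A *plan* $z$ consists of

- a parameter $\hat\theta\in\Theta$;
- states $\hat x_{t_0},\dots,\hat x_t$, with $\hat x_0\in X_0$ if $t_0=0$;
- inputs $\hat u_t,\dots,\hat u_{t+T_{\rm mpc}-1}\in U$.

Its future states follow $\hat x_{s+1}=F(\hat x_s,\hat u_s;\hat\theta)$, and its outputs are $\hat y_s=h(\hat x_s;\hat\theta)$. Its past residuals are

$$
\hat e_s=\big(\hat x_{s+1}-F(\hat x_s,u_s;\hat\theta),\ y_s-\hat y_s\big).
$$

Following [1], the cost is the sum of an estimation cost and a control cost:

$$
\mathcal J_t(z)=\underbrace{\sum_{s=t_0}^{t}\mu^{s-t}\sigma(\hat x_s)+\gamma\sum_{s=t_0}^{t-1}\mu^{s-t}|\hat e_s|^p}_{\mathcal J_{\rm est}}+\underbrace{\sum_{s=t}^{t+T_{\rm mpc}-1}\mu^{s-t}\mathcal L(\hat x_s,\hat u_s;\hat\theta)}_{\mathcal J_{\rm mpc}}. \tag{3}
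$$

The first sum acts as a prior on the states. Exponential weights are standard in both estimation and control. Here they make a promised cost shrink by the factor $\mu$ at each step. The minimum of $\mathcal J_t$ is attained because its sublevel sets are compact.

**Algorithm 1 (BEC).** Fix $\kappa\ge1$. The controller stores an active plan and a budget $b_t$. At each time $t$:

1. *Reset* if $t=0$, if $q(y_{t-1})>2b_{t-1}$, or if the active plan has no input for time $t$. A reset activates a plan $z$ and chooses $b_t$ so that $\mathcal J_t(z)\le b_t\le\kappa\min\mathcal J_t$.
2. Otherwise set $b_t=b_{t-1}/\mu$. Either keep the active plan or activate any plan with $\mathcal J_t(z)\le b_t$.
3. Apply the input $u_t=\hat u_t$ of the active plan.

All results hold for every choice that the algorithm permits. If the active plan was activated at time $a$, then its stage cost at time $t$ is at most $\mu^{a-t}b_a=b_t$. Therefore

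$$
q(\hat y_t)+r(u_t)\le b_t. \tag{4}
$$

A *run* is any sequence $(x_t,y_t)$ with $x_0\in X_0$, together with inputs, plans, and budgets that Algorithm 1 produces from $y$. For a run and a fixed $\theta\in\Theta$, let

$$
e_s(\theta)=\big(x_{s+1}-F(x_s,u_s;\theta),\ y_s-h(x_s;\theta)\big),
$$

$$
D_t(\theta)=\sum_{s<t}\mu^{s-t}|e_s(\theta)|^p,\qquad P_t=\sum_{s\le t}\mu^{s-t}\sigma(x_s),\qquad S_t=P_t+b_t.
$$

By (4), $\sigma(x_t)+r(u_t)\le S_t$. The true states are feasible in (3), so every reset satisfies

$$
b_t\le\kappa\big(P_t+\gamma D_t(\theta)+V(x_t;\theta)\big). \tag{5}
$$

### C. Convergence Analysis

This subsection builds up to Theorem 1. The first lemma limits how often analytic models can fit all earlier data and still mispredict the next observation.

**Lemma 1.** *Let $Z,\Pi_1,\Pi_2,\dots$ be compact semialgebraic sets, and let $g_n$ be real analytic near $Z\times\Pi_n$. There are $m\ge2$ and $C,\alpha>0$ such that, for all $\zeta_n\in Z$ and $\pi_n\in\Pi_n$,*

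$$
\min_{n\le m}|g_n(\zeta_n,\pi_n)|\le C\max_{l<n\le m}|g_l(\zeta_n,\pi_l)|^\alpha. \tag{6}
$$

*Proof.* See Appendix A.

*Remark 1.* The sequences excluded by (6) resemble those that define the eluder dimension [15]. For polynomials, the underlying bound on chain length is classical [16]. Below, $\pi_n$ contains the applied inputs and the true plant, and uniformity in $\pi_n$ is what makes the conclusion robust.

The next lemma describes the loop in the limit of long horizons and accurate fits. Case (G) covers the initial transient. Cases (L) and (Q) magnify a neighborhood of the target.

**Lemma 2.** *Consider runs indexed by $j$ with $T_{\rm est},T_{\rm mpc},\gamma\to\infty$. Let $\theta^j\in\Theta_0$, times $\tau^j$, and scales $\rho^j>0$ satisfy $\gamma D_{\tau^j+k}(\theta^j)=o(\rho^j)$ for every fixed $k\ge0$. Suppose that one of the following holds:*

- *(G) $\tau^j=0$, $\rho^j=1$, and $0<p\le2$;*
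- *(L) $S_{\tau^j}\le\rho^j\to0$ and $p\to0^+$;*
- *(Q) $S_{\tau^j}\le\rho^j\to0$ and $p=2$, in the quadratic case.*

*Then, along a subsequence, $S_{\tau^j+k}/\rho^j$ has a finite limit $\bar S_k$ for every $k\ge0$, and $\bar S_k\to0$ as $k\to\infty$.*

*Proof.* See Appendix B.

Call $(T_{\rm est},T_{\rm mpc},\gamma,p)$ a *$K$-tuning* if $T_{\rm est},T_{\rm mpc},\gamma\ge K$ and $0<p\le1/K$. In the quadratic case, $p=2$ is also allowed. The limit statement now yields a decrease at finite tunings.

**Proposition 1.** *There are integers $K_2\ge K_1\ge1$ such that the following holds for every $K_2$-tuning, every run, and every $\theta\in\Theta_0$, where $\rho_*=1/K_1$.*

*(i) Let $0<\rho\le\rho_*$ and $\tau<t$. Suppose that $S_\tau\le\rho$, that $S_s>\rho/2$ for $\tau<s<t$, and that $\gamma D_s(\theta)\le\rho/K_1$ for $\tau\le s\le t$. Then $t\le\tau+K_1$ and $S_t\le K_1\rho$.*

*(ii) Suppose that $S_s>\rho_*$ for $0\le s<t$ and that $\gamma D_s(\theta)\le1/K_2$ for $s\le t$. Then $t\le K_2$ and $S_t\le K_2$.*

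*Proof.* Suppose that, for every $j$, statement (i) with $K_1=j$ fails for some $j$-tuning. Continue the counterexample from time $t$ so that $e_s(\theta)=0$ for $s\ge t$. This leaves $S_0,\dots,S_t$ unchanged and gives $\gamma D_s(\theta)\le\rho/j$ for all $s\ge\tau$.

A subsequence falls under case (L) or (Q) of Lemma 2, so $\bar S_k<1/2$ for some $k\ge1$. For large $j$ this forces $t\le\tau+k$, and hence $S_t\le(1+\max_{i\le k}\bar S_i)\rho$. Both conclusions of (i) therefore hold for large $j$, which is a contradiction.

With $K_1$ fixed, the same argument proves (ii), using case (G) and an index $k$ with $\bar S_k<\rho_*$. ∎

**Theorem 1.** *Let $F$ and $h$ be analytic, and let Assumptions 1 and 2 hold. Fix a compact set $X_0$ and $\kappa\ge1$. There are $K\ge1$, $C,\delta>0$, and $\lambda\in(0,1)$ with the following property. For every $K$-tuning, every $x_0\in X_0$, and all $\theta_t\in\Theta_0$, $w_t$, and $v_t$ with*

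$$
\gamma\big(|w_t|+|v_t|+|\theta_{t+1}-\theta_t|\big)^p\le\delta\quad\text{for all }t, \tag{7}
$$

*the plant (1) under Algorithm 1 satisfies*

$$
\sigma(x_t)+r(u_t)\le C\lambda^t\sigma(x_0)+C\gamma\max_{s<t}\lambda^{t-s}d_s^{\,p}\quad\text{for all }t. \tag{8}
$$

*Here $d_s=|w_s|+|v_s|+|\theta_{s+1}-\theta_s|$ if $p\le1/K$, and $d_s=|w_s|+|v_s|$ if $p=2$.*

*Proof.* See Appendix C.

*Remark 2.* For $p=2$ the drift does not appear in (8). Without noise, the state converges exponentially even while the parameter moves slowly across all of $\Theta_0$. The parameter estimates need not converge.

### D. Algorithm Design

Joint minimization is used only through (5), which bounds the budget by the cost of the *true* plant. This is why $\Theta$ may contain models that cannot be stabilized. Estimating first and controlling afterwards lacks this property. For $x_{t+1}=2x_t+\theta u_t$ with quadratic costs, the estimate $\hat\theta=0$ produces $u=0$ and then fits the data forever.

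For $p=2$ and smooth costs, (3) is a parameterized optimal control problem of the kind PDDP addresses, with the past process residuals acting as controls. Step 2 allows such a local solver to run at every sample, since its result is accepted only if it meets the budget. A reset requires a constant-factor approximation of the global minimum, which PDDP alone does not certify. For small $p$ the cost is also nonsmooth.

## III. Applications

### A. Parameter Estimation by Least Squares

In the quadratic case the assumptions follow from familiar conditions.

**Corollary 1.** *Consider the quadratic case with $\mathcal L=|h|^2+|u|^2$ and $0\in\operatorname{int}U$. For each $\theta\in\Theta_0$, suppose that the linearization at the origin is stabilizable and detectable, that every state can be steered asymptotically to the origin, and that Assumption 2(a) holds. Then Theorem 1 applies for every $\mu>1$ sufficiently close to $1$.*

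*Proof.* See Appendix D.

For Lipschitz, linearly parameterized dynamics, such as those studied in [2], the restrictions on the initial state and the disturbances can be removed. Open-loop stability is replaced by a global form of Assumption 1.

**Theorem 2.** *Consider the quadratic case with $p=2$, $X_0=\mathbb R^{n_x}$, $h(x;\theta)=x$, and $F=f(x,u)+\Phi(x,u)\theta$. Let $f$ and $\Phi$ be globally Lipschitz and vanish at the origin. They need not be analytic. Suppose that $V(x;\theta)\le c|x|^2$ for all $x$ and all $\theta\in\Theta_0$.*

*Then there are $K,C,\delta>0$ and $\lambda\in(0,1)$ such that (8) holds for all initial states and all $w$ and $v$, provided that $T_{\rm est},T_{\rm mpc},\gamma\ge K$, $\theta_t\in\Theta_0$, and $\gamma|\theta_{t+1}-\theta_t|^2\le\delta$ for all $t$.*

*Proof.* See Appendix E.

### B. Scalar Measurements and Nonholonomic Plants

A small exponent $p$ covers plants whose linearization is neither detectable nor stabilizable. Suppose that $\sigma$ is analytic and that the only measurement is $h(x)=\sigma(x)$, with $q(y)=|y|$. Assumption 2 then holds whenever

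$$
\sigma(F(x,u;\theta))\le c\big(\sigma(x)+r(u)\big)\quad\text{for small }\sigma(x)+r(u). \tag{9}
$$

In particular, under Assumption 1, the squared distance to an equilibrium is a sufficient measurement, although its linearization vanishes.

As an example, consider the nonholonomic system

$$
x_1^+=x_1+\theta_1u_1,\qquad x_2^+=x_2+\theta_2u_2,\qquad x_3^+=x_3+\theta_3x_1u_2.
$$

Take $U=\mathbb R^2$, $\sigma=x_1^4+x_2^4+x_3^2$, $r=|u|^4$, and $\mathcal L=\sigma+r$. Let $\theta_1\theta_2\theta_3\ne0$ on $\Theta_0$. Inequality (9) follows from Young's inequality.

One step sets $x_1=x_2=0$. Four more steps around a square of side $|\theta_2x_3/\theta_3|^{1/2}$ in the $(x_1,x_2)$ plane then set $x_3=0$. The total cost is $O(\sigma(x))$, so Assumption 1 holds. Theorem 1 therefore stabilizes this plant from one scalar output, with three gains of unknown sign.

### C. Switching Time Optimization

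The input may contain the mode durations of a time-triggered hybrid system, as in the switching time formulation of [1]. If the modes have analytic vector fields and each is integrated with a fixed number of explicit steps, then the map $F$ over one cycle is analytic in the state, the durations, and the parameters. Nonnegativity of the durations is imposed through $U$, and $r=0$ is allowed when $U$ is compact. Theorem 1 applies whenever Assumptions 1 and 2 hold for this map. Contact dynamics are generally not analytic and are not covered by Theorem 1.

## IV. Counterexamples

### A. The Unmodified Scheme

With measured states, the scheme of [1] minimizes

$$
\gamma\sum_{s=t_0}^{t-1}|x_{s+1}-F(x_s,u_s;\hat\theta)|^2+\sum_{s=t}^{t+T_{\rm mpc}}|\hat x_s|^2,\qquad\hat x_t=x_t, \tag{10}
$$

possibly with a bounded prior term in $\hat\theta$. It applies the first input and repeats at every step.

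**Proposition 2.** *There is a polynomial plant satisfying Assumptions 1 and 2 with $\Theta_0=\Theta$ that has the following property. For all $T_{\rm est}\ge1$, $T_{\rm mpc}\ge2$, and $\gamma>0$, exact minimization of (10) makes some nominal trajectory diverge.*

*Proof.* Let $U=\{1,2,3\}$ and $\Theta=\{(1,1),(0,1),(1,0)\}$, with true parameter $(1,1)$. Interpolate polynomially in $u$ between

$$
\begin{aligned}
F(x,1;\theta)&=2\,(\theta_1x_1+x_2+x_4,\ 0,\ \theta_1x_3,\ 0),\\
F(x,2;\theta)&=2\,(0,\ x_1+\theta_2x_2+x_4,\ \theta_2x_3,\ 0),\\
F(x,3;\theta)&=10\,(0,\ 0,\ x_1+x_2+x_4,\ 0).
\end{aligned}
$$

Two uses of mode 3 reach the origin. The assumptions thus hold with $h(x)=x$, $\sigma=q=\mathcal L=|\cdot|^2$, and $r=0$.

First omit the prior. Start at $(0,0,\epsilon,1)$ with $\gamma\epsilon^2=8$, and drop the common term $|x_t|^2$ from (10). At $t=0$, repeating mode 1 under the model $(0,1)$ costs $4$, while starting with mode 3 costs at least $100$. The first mode is therefore 1 or 2.

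Suppose that modes 1 and 2 have alternated up to time $t\ge1$. By symmetry, let the last mode be 2, so that the state is $2^t(0,1,\epsilon,0)$. The transition from $s$ to $s+1$ charges $8\cdot4^{s+1}$ to the model $(1,0)$ if it used mode 2, and to the model $(0,1)$ if it used mode 1. There are no other residuals. In units of $4^t$:

- Repeating mode 1 under $(0,1)$ costs at most $4+8(4^{-1}+4^{-3}+\cdots)=92/15<8$.
- Every plan with the model $(1,0)$ costs at least $8$.
- Under the other two models, a plan starting with mode 2 costs at least $4+16$.
- Every plan starting with mode 3 costs at least $100$.

Mode 1 is therefore applied, and the next state is $2^{t+1}(1,0,\epsilon,0)$. The state doubles forever. All comparisons have a fixed margin, so a bounded prior changes nothing once the initial state is scaled up. ∎

Each plan here promises success two steps ahead and is abandoned after one, because of a residual of relative size $O(\gamma^{-1/2})$. Algorithm 1 allows a plan to be abandoned only for one that meets the budget, or after a reset.

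### B. Limits for Every Controller

**Proposition 3.** *Let $x_{t+1}=2x_t\big(1-\varphi(u_t-\theta x_t)\big)+w_t$ and $y_t=x_t$, with $U=\mathbb R$, $\theta\in[0,1]$, and $\varphi$ smooth with $\varphi(0)=1$. Assumptions 1 and 2 hold with quadratic costs. Fix $x_0=R\ge7$ and any deterministic causal controller that does not know $\theta$.*

*(i) If $\varphi$ vanishes outside $(-1,1)$, the state diverges for some $\theta$ with $w=0$.*

*(ii) If $\varphi(z)=e^{-z^2}$, the state diverges for some $\theta$ and some disturbance with $|w_t|\le2Re^{-R^2/49}$.*

*Proof.* The input $u=\theta x$ reaches the origin in one step and the state is measured, so the assumptions hold.

Let $u_t$ be the response of the controller to the outputs $R2^t$. The set of $\theta$ such that $|u_t-\theta R2^t|<R2^{t/2}/7$ for some $t$ has measure at most $\frac27\sum_{t\ge0}2^{-t/2}<1$. Choose $\theta\in[0,1]$ outside this set.

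The disturbance $w_t=2R2^t\varphi(u_t-\theta R2^t)$ gives $x_t=R2^t$. It vanishes in case (i). In case (ii) it is at most $2R2^te^{-R^22^t/49}\le2Re^{-R^2/49}$. ∎

Thus analyticity in Theorem 1 cannot be replaced by infinite differentiability, and the disturbance tolerance must in general shrink as $X_0$ grows.

## V. Conclusions and Future Work

With exponential weights and a budget test, simultaneous estimation and control robustly stabilizes analytic plants under stabilizability and detectability bounds on the true plant alone. The controller has finite memory, injects no excitation, and tolerates small disturbances and slow drift.

The proofs use compactness and give no numerical values for the horizons or tolerances. Proposition 3 shows that the tolerances can be extremely small. Explicit bounds for structured classes, state constraints, and conditions under which a local solver such as PDDP suffices at resets are left for future work.

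## References

[1] A. Oshin, M. D. Houghton, M. J. Acheson, I. M. Gregory, and E. A. Theodorou. Parameterized differential dynamic programming. arXiv:2204.03727, 2022.

[2] J. Köhler. Certainty-equivalent adaptive MPC for uncertain nonlinear systems. arXiv:2603.17843, 2026.

[3] H. Li. Adaptive control for general nonlinear stochastic systems. arXiv:2610.35182, 2026.

[4] D. Ho, H. M. Le, J. C. Doyle, and Y. Yue. Online robust control of nonlinear systems with large uncertainty. arXiv:2103.11055, 2021.

[5] D. A. Copp and J. P. Hespanha. Simultaneous nonlinear model predictive control and state estimation. *Automatica*, 77, 2017.

[6] N. Deniz, G. Sanchez, M. Murillo, and L. Giovanini. Simultaneous moving horizon estimation and control for nonlinear systems subject to bounded disturbances. *Int. J. Robust Nonlinear Control*.

[7] E. D. Sontag. Conditions for abstract nonlinear regulation. *Information and Control*, 51, 1981.

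[8] H. Shim and A. R. Teel. Asymptotic controllability and observability imply semiglobal practical asymptotic stabilizability by sampled-data output feedback. *Automatica*, 39, 2003.

[9] V. Andrieu, L. Brivadis, J.-P. Gauthier, L. Sacchelli, and U. Serres. Exponential stabilizability and observability at the target imply semiglobal exponential stabilizability by templated output feedback. arXiv:2401.07587, 2024.

[10] L. Brivadis, J.-P. Gauthier, L. Sacchelli, and U. Serres. New perspectives on output feedback stabilization at an unobservable target. arXiv:2011.12395, 2020.

[11] D. E. Miller and M. T. Shahab. Classical pole placement adaptive control revisited: linear-like convolution bounds and exponential stability. *Math. Control Signals Systems*, 30, 2018.

[12] P. R. Kumar and A. Becker. A new family of optimal adaptive controllers for Markov chains. *IEEE Trans. Automat. Control*, 27, 1982.

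[13] M. Fu and B. R. Barmish. Adaptive stabilization of linear systems via switching control. *IEEE Trans. Automat. Control*, 31, 1986.

[14] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel. Model predictive control: for want of a local control Lyapunov function, all is not lost. *IEEE Trans. Automat. Control*, 50, 2005.

[15] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

[16] A. Seidenberg. On the length of a Hilbert ascending chain. *Proc. Amer. Math. Soc.*, 29, 1971.

[17] L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.*, 85, 1994.

[18] E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67, 1988.

## Appendix

### A. Proof of Lemma 1

Two published facts are used. "Definable" refers to the structure $\mathbb R_{\rm an,exp}$. Definable sets are closed under products and Boolean operations. They include the semialgebraic sets and the zero set, within a compact semialgebraic set, of any function analytic near that set.

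*Analytic cell decomposition* [17]. Every definable subset of $\mathbb R^a\times\mathbb R^d$ is a finite disjoint union of definable sets whose nonempty fibers over $\mathbb R^a$ are connected analytic submanifolds of $\mathbb R^d$.

*Łojasiewicz inequality* [18, Theorem 6.4]. Let $f$ and $g$ be analytic near a compact semialgebraic set $W$, and suppose that $g=0$ implies $f=0$ on $W$. Then $|f|\le C|g|^\alpha$ on $W$ for some $C,\alpha>0$.

Let $Z\subset\mathbb R^d$. For $\pi=(\pi_1,\pi_2,\dots)$, put

$$
Z_n(\pi)=\{\zeta\in Z:\ g_l(\zeta,\pi_l)=0\text{ for all }l\le n\}.
$$

Partitions of $Z_n(\pi)$ into connected analytic manifolds are constructed recursively. The pieces at stage $n$ will be fibers, over $(\pi_1,\dots,\pi_n)$, of sets in a finite list of definable sets that does not depend on $\pi$. At stage 0, take a cell decomposition of $Z$.

For each set $E$ in the list at stage $n-1$, the new list contains $E\times\Pi_n$ and the cells of a decomposition of

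$$
\{(\pi_1,\dots,\pi_n,\zeta):\ (\pi_1,\dots,\pi_{n-1},\zeta)\in E,\ \pi_n\in\Pi_n,\ g_n(\zeta,\pi_n)=0\}.
$$

Given $\pi$, keep each piece on which $g_n(\cdot,\pi_n)$ vanishes identically. Replace every other piece by the fibers that partition the zero set of $g_n(\cdot,\pi_n)$ in it. These fibers have smaller dimension, because an analytic function that vanishes on an open subset of a connected analytic manifold vanishes identically.

Let $N_n(\pi)\in\mathbb N^{d+1}$ list the numbers of pieces of dimension $d,d-1,\dots,0$. For fixed $n$ it takes finitely many values. If $Z_n(\pi)\ne Z_{n-1}(\pi)$, then some piece is replaced, and so $N_n(\pi)<N_{n-1}(\pi)$ lexicographically.

The sequences $(N_0,\dots,N_n)$ arising from chains $Z_0\supsetneq\dots\supsetneq Z_n$ therefore form a finitely branching tree. This tree has no infinite branch, since the lexicographic order is well founded. By König's lemma it is finite. Hence there is $m\ge2$ such that no $\pi$ gives $Z_0\supsetneq\dots\supsetneq Z_m$.

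On $W=Z^m\times\Pi_1\times\dots\times\Pi_m$, set

$$
f=\prod_{n\le m}g_n(\zeta_n,\pi_n),\qquad g=\sum_{l<n\le m}g_l(\zeta_n,\pi_l)^2.
$$

If $g=0$ and $f\ne0$, then $\zeta_n\in Z_{n-1}\setminus Z_n$ for every $n\le m$, which is impossible. The Łojasiewicz inequality thus applies. Since the left side of (6) is at most $|f|^{1/m}$, (6) follows. ∎

### B. Proof of Lemma 2

Suppress $j$ and shift time so that $\tau=0$. The symbols $O$ and $o$ refer to $j\to\infty$ with all time indices fixed.

In cases (G) and (L), call a quantity *negligible* if it is $o(\rho^a)$ for every $a>0$. In case (Q), call it negligible if it is $o(\sqrt\rho)$. Every $\epsilon$ with $\gamma|\epsilon|^p=O(\rho)$ is negligible. Indeed, for large $j$ its norm is at most $(C/\gamma)^{1/2}$, $\rho^{1/p}$, and $(C\rho/\gamma)^{1/2}$ in the three cases respectively. In particular, $e_k(\theta)$ is negligible for each $k\ge0$.

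For $\zeta=(\xi,\vartheta)$, let $Y_i(\zeta)$ be the output at time $i$ of the nominal trajectory with initial state $\xi$, parameter $\vartheta$, and the applied inputs. Let $(\tilde x_i,\tilde y_i)$ be this trajectory for $\zeta_*=(x_0,\theta)$. When the initial state and inputs are bounded, local Lipschitz continuity shows that negligible residuals change each state and output negligibly.

**Step 1: $S_k=O(\rho)$ for every $k$.** For $k=0$ this is a hypothesis, except in case (G), where it follows from (5).

Suppose it holds up to $k$. Then $\sigma(x_i)+r(u_i)=O(\rho)$ for $i\le k$, so these states and inputs are bounded. Consequently $x_i-\tilde x_i$ is negligible for $i\le k+1$, and $y_i-\tilde y_i$ is negligible for $i\le k$. For $i\le k$ this gives

$$
\sigma(x_i)=\sigma(\tilde x_i)+o(\rho),\qquad q(y_i)=q(\tilde y_i)+o(\rho). \tag{11}
$$

In case (Q), (11) uses the fact that the vectors involved are $O(\sqrt\rho)$. By Assumption 1, $q(\tilde y_i)\le V(\tilde x_i;\theta)=O(\rho)$.

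Now $\sigma(\tilde x_{k+1})=O(\rho)$, by boundedness in case (G) and by (2) in the other cases. Hence $\sigma(x_{k+1})$ and $P_{k+1}=P_k/\mu+\sigma(x_{k+1})$ are $O(\rho)$. The budget $b_{k+1}$ either equals $b_k/\mu$ or satisfies (5), so it is $O(\rho)$ as well. This completes the induction.

Pass to a diagonal subsequence on which $\theta$ converges and, for each $k$, the quantities $\sigma(x_k)$, $q(y_k)$, $r(u_k)$, $b_k$, and $P_k$ divided by $\rho$ converge. Denote the limits by $\bar\sigma_k,\bar q_k,\bar r_k,\bar b_k,\bar P_k$. Arrange also that, for each $k$, whether a reset or an activation occurs at $k$ is eventually independent of $j$. In case (G), arrange that $x_k$ and $u_k$ converge.

**Step 2: there are finitely many surprises.** Call $i\ge0$ a *surprise* if a reset occurs at $i+1$ and $\bar q_i>\bar b_i$. Suppose that $i_0<i_1<\cdots$ is an infinite sequence of surprises.

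For $n\ge1$, the plan active at $i_n$ was activated at a time $a_n\in(i_{n-1},i_n]$, with cost at most $b_{a_n}=O(\rho)$. For large $j$ its window contains the times $0,\dots,a_n$. Thus $\sigma(\hat x_0)=O(\rho)$, and its residuals $\hat e_s$ are negligible for $0\le s<a_n$. From $a_n$ to $i_n$ its inputs are the applied ones.

Write $\zeta_n=(\hat x_0,\hat\theta)$ for this plan. Then $\hat y_s-Y_s(\zeta_n)$ is negligible for $0\le s\le i_n$, and therefore

$$
Y_s(\zeta_n)-Y_s(\zeta_*)\ \text{ is negligible for }0\le s\le i_{n-1}. \tag{12}
$$

By (4), $q(\hat y_{i_n})\le b_{i_n}$, whereas $\bar q_{i_n}>\bar b_{i_n}$. Use the local Lipschitz continuity of $q$ in cases (G) and (L), and take square roots in case (Q). For some $c_n>0$ and all large $j$,

$$
|Y_{i_n}(\zeta_n)-Y_{i_n}(\zeta_*)|\ge
\begin{cases}c_n\rho&\text{in cases (G) and (L)},\\ c_n\sqrt\rho&\text{in case (Q)}.\end{cases} \tag{13}
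$$

*Cases (G) and (L).* Let $B$ be a closed ball containing $X_0$ and $\{\sigma\le1\}$. Let $\Theta'\supset\Theta$ be a finite union of closed balls in the domain of analyticity, and put $Z=B\times\Theta'$. For each $n$ and large $j$, both $\zeta_n$ and $\zeta_*$ lie in $Z$. In case (G) this is because $x_0,\hat x_0\in X_0$. In case (L) it is because $\sigma(x_0)$ and $\sigma(\hat x_0)$ tend to zero.

By Step 1, the vector $\pi_n=(\zeta_*,u_0,\dots,u_{i_n})$ stays in a set $\Pi_n$ that is the product of $Z$ and a closed ball. The function

$$
g_n(\zeta,\pi_n)=|Y_{i_n}(\zeta)-Y_{i_n}(\zeta_*)|^2
$$

is analytic near $Z\times\Pi_n$. These sets and functions do not depend on $j$, so Lemma 1 applies with fixed $m$, $C$, and $\alpha$. By (13), the left side of (6) is at least a positive constant times $\rho^2$. By (12), the right side is negligible. This is a contradiction.

*Case (Q).* Pass to a further diagonal subsequence on which each plan's $\hat\theta$ converges, as do $x_0/\sqrt\rho$, every $u_i/\sqrt\rho$, and each plan's $\hat x_0/\sqrt\rho$. The outputs divided by $\sqrt\rho$ then converge to outputs of the linearized models driven by the limiting inputs.

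Such an output is a polynomial $\bar Y_i(\bar\zeta)$, where $\bar\zeta$ lists the initial state and the entries of the three system matrices. Put $g_n(\bar\zeta)=|\bar Y_{i_n}(\bar\zeta)-\bar Y_{i_n}(\bar\zeta_*)|^2$. By (12) and (13), $g_l(\bar\zeta_n)=0$ for $l<n$, while $g_n(\bar\zeta_n)\ne0$. The ideals $(g_1,\dots,g_n)$ therefore increase strictly, contradicting Hilbert's basis theorem.

**Step 3: decay.** Since $T_{\rm mpc}\to\infty$, only the first reset at a positive time can be caused by a plan running out. Together with Step 2, this leaves two possibilities for each sufficiently large $i$.

- No reset occurs at $i+1$. Then $\bar q_i\le2\bar b_i$ and $\bar b_{i+1}=\bar b_i/\mu$.
- The test causes a reset at $i+1$. Then $2\bar b_i\le\bar q_i\le\bar b_i$, so both limits vanish.

Hence $\bar b_i$ is eventually zero or eventually decays geometrically, and $\bar q_i\le2\bar b_i$ for large $i$. Since $\bar r_i\le\bar b_i$, all three sequences tend to zero.

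In case (G) the limiting states form a nominal trajectory with a parameter in $\Theta_0$, so Assumption 2(a) gives $\bar\sigma_k\to0$. In the other cases, apply (2) to $\tilde x$, divide by $\rho$, and use (11):

$$
\bar\sigma_k\le c\beta^k\bar\sigma_0+c\sum_{i<k}\beta^{k-i}(\bar q_i+\bar r_i)\longrightarrow0.
$$

Finally, $\bar P_{k+1}=\bar P_k/\mu+\bar\sigma_{k+1}$ implies $\bar P_k\to0$. Thus $\bar S_k\to0$. ∎

### C. Proof of Theorem 1

Take $K=K_2$, and choose $\lambda\in(1/\mu,1)$ with $\lambda^{K_1}\ge1/2$. By (5) and Assumption 1, $S_0\le C_0\sigma(x_0)$ on $X_0$ for some $C_0\ge1$. Fix a final time $T$ and any number

$$
E>\sigma(x_0)+\gamma\max_{s<T}\lambda^{-s}d_s^{\,p}.
$$

For a constant $A\ge\lambda^{-K_2}C_0$ to be chosen, define

$$
\eta_t=\min(\rho_*,A\lambda^tE),\qquad\epsilon=\max(\delta/\rho_*,1/A).
$$

Then $\lambda^{t-s}\eta_s\le\eta_t\le\eta_s$ for $s\le t$. Also $\gamma d_s^{\,p}\le\min(\delta,\lambda^sE)\le\epsilon\eta_s$ for $s<T$.

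It suffices to prove that

$$
S_t\le C_1\eta_t\quad\text{for }t\le T,\qquad C_1=2K_1K_2, \tag{14}
$$

since taking $t=T$ and decreasing $E$ to its lower bound gives (8). Fix $t\le T$ and assume (14) at all earlier times.

**Freezing the parameter.** For $i<t$, the pair $(x_i,u_i)$ lies in the fixed compact set $\{\sigma+r\le2K_2\}$. Hence, for a constant $\Lambda$ and any $\tau$,

$$
|e_i(\theta_\tau)|\le|w_i|+|v_i|+\Lambda|\theta_i-\theta_\tau|.
$$

In the quadratic case, all models agree at the origin, so $\Lambda$ can be replaced by a constant multiple of $\sqrt{S_i}$.

Let $\tau\le t$ and $n=|i-\tau|$, so that $\theta_i-\theta_\tau$ is a sum of $n$ increments. If $p\le1$, bound each increment by the corresponding $d_s$. If $p=2$, bound it by $\sqrt{\delta/\gamma}$ and use $S_i\le C_1\eta_i$ and $\delta\le\epsilon$. In both cases,

$$
\gamma|e_i(\theta_\tau)|^p\le C_2\,\epsilon\,(1+n)^2\,\eta_{\min(i,\tau)},
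$$

where $C_2$ does not depend on $A$, $\delta$, or the tuning. For $\tau\le s\le\min(t,\tau+K_2+1)$, summation gives

$$
\gamma D_s(\theta_\tau)\le C_2\,\epsilon\,\eta_\tau\Big[\sum_{n\ge1}(\mu\lambda)^{-n}(1+n)^2+\sum_{n=0}^{K_2}(1+n)^2\Big]\le\frac{\eta_\tau}{K_2}. \tag{15}
$$

The last inequality holds once $A$ is large and $\delta$ is small. This choice is independent of $t$, $T$, and the tuning.

**Case 1: $S_\tau\le\eta_\tau$ for some $\tau<t$.** Take the last such $\tau$, and let $t'=\min(t,\tau+K_1+1)$. For $\tau<s<t'$, one has $S_s>\eta_s\ge\eta_\tau/2$. By (15), Proposition 1(i) applies at $t'$ with $\rho=\eta_\tau$ and $\theta=\theta_\tau$. It gives $t'\le\tau+K_1$, so $t'=t$, and

$$
S_t\le K_1\eta_\tau\le2K_1\eta_t.
$$

**Case 2: there is no such $\tau$.** If $S_0\le\eta_0$, then $t=0$ and (14) holds. Otherwise, the bound $S_0\le\lambda^{K_2}AE$ implies that $S_0>\rho_*$ and that $\eta_s=\rho_*$ for $s\le K_2$. By (15) with $\tau=0$, Proposition 1(ii) applies at $t'=\min(t,K_2+1)$ with $\theta=\theta_0$. It gives $t'=t\le K_2$ and $S_t\le K_2=K_1K_2\eta_t$.

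This completes the induction. ∎

### D. Proof of Corollary 1

Fix a parameter in $\Theta_0$, with linearization $(A,B,C)$. A stabilizing linear feedback gives local exponential decay, uniformly for nearby parameters. By a finite cover of $\Theta_0$, there are a ball around the origin and constants $c$ and $\beta<1$ with the following property. From each $x$ in the ball and for each $\theta\in\Theta_0$, some admissible input gives $\mathcal L(x_t,u_t;\theta)\le c\beta^t|x|^2$. For $\mu<1/\beta$, this yields $V=O(|x|^2)$ on the ball.

Any pair $(x,\theta)$ with $\theta\in\Theta_0$ can be steered into the interior of the ball in finite time, and the same inputs work for nearby pairs. By compactness, $V$ is bounded on bounded sets, uniformly over $\Theta_0$. This proves Assumption 1.

Next choose $H$ so that $A+HC$ is Schur stable. In a suitable norm, the map $x\mapsto F(x,0;\theta)+Hh(x;\theta)$ is a contraction near the origin for nearby $\theta$. The identity

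$$
x_{i+1}=F(x_i,u_i;\theta)+Hh(x_i;\theta)-Hy_i
$$

then gives $\|x_{i+1}\|^2\le\beta'\|x_i\|^2+c'\ell_i$ for small $x_i$ and $u_i$, with $\beta'<1$. Iterating this inequality and taking a finite cover of $\Theta_0$ proves (2). ∎

### E. Proof of Theorem 2

First, case (Q) of Lemma 2 holds here without the condition $\rho\to0$. All perturbation estimates in Appendix B follow from the global Lipschitz bounds. In Step 1, these bounds give $x_{k+1}=O(\sqrt\rho)$ directly, and then $V(x_{k+1};\theta)=O(\rho)$ by hypothesis. In Step 3, $\bar\sigma_k=\bar q_k$ because $h(x)=x$, so Assumption 2 is not needed.

In Step 2, statements (12) and (13) are unchanged, and the contradiction is obtained as follows. Along a subsequence, define

$$
\Phi_s=\lim\Phi(\tilde x_s,u_s)/\sqrt\rho,\qquad\Delta_n=\lim(\hat\theta-\theta),
$$

where $\hat\theta$ belongs to the $n$th plan. Since outputs are states,

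$$
Y_{s+1}(\zeta_n)-\tilde x_{s+1}=\Phi(\tilde x_s,u_s)(\hat\theta-\theta)+O\big(|Y_s(\zeta_n)-\tilde x_s|\big).
$$

By (12), $\Phi_s\Delta_n=0$ for all $s<i_{n-1}$. By (13), this fails for some $s<i_n$. The subspaces $\bigcap_{s<i_n}\ker\Phi_s$ therefore decrease strictly with $n$, which is impossible in finite dimension.

The proof of Proposition 1(i) now gives that statement for all $\rho>0$. Repeat Appendix C with $K_2=K_1$, $\eta_t=A\lambda^tE$, and $\epsilon=\max(\delta,1/A)$. The bounds

$$
S_0\le C_0|x_0|^2,\qquad\gamma d_s^2\le\epsilon\eta_s,\qquad|e_i(\theta_\tau)|\le d_i+\Lambda\sqrt{S_i}\,|\theta_i-\theta_\tau|
$$

hold with no restriction on $x_0$, $w$, or $v$, so (15) remains valid. Since $S_0\le\eta_0$, only Case 1 occurs for $t\ge1$. This proves (14), and hence (8). ∎
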